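# A Second Order Cone Bound for Deflected Linear Decision Rules, Tight up to a Constant for Uncorrelated Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

Deflected linear decision rules rely on a tractable bound for the expected negative part of an affine function of uncertainties with known mean, covariance and box support. The second order cone (SOC) bound of Chen, Sim, Sun and Zhang can exceed the tight bound by an arbitrarily large factor, even for two uncorrelated uncertainties. We propose an SOC bound that uses the same information and is never weaker. For uncorrelated uncertainties it is within an absolute constant of the tight bound, in every dimension, on every box and for every affine function. For general covariance matrices the factor is $800\chi$, where $\chi$ is a condition number that equals one in the uncorrelated case and may be infinite. The standard semidefinite relaxation has the same guarantee. The dependence on $\chi$ is nearly optimal: unless P = NP, no polynomial time method achieves a factor $O(\chi/\log^\varepsilon(2\chi))$ for any $\varepsilon>0$.

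## 1 Introduction

The use of moment bounds in optimization under uncertainty goes back to Scarf [14]. Chen, Sim, Sun and Zhang [6] combined such bounds with decision rules. They let a linear rule violate its sign constraints, repair the violation at a known price, and bound the expected violation. Their Theorem 1 gives an SOC representable bound in terms of the mean, the covariance and a box containing the support.

Chen and Sim [5] sharpened this bound under additional assumptions, namely independence and known directional deviations. Goh and Sim [8] and Natarajan, Sim and Uichanco [12] also combine bounds by infimal convolution. Delage and Ye [7] obtain tractable exact bounds when the second moment matrix is only bounded from above.

When the covariance and the support are both prescribed, moment problems are NP-hard in general (Bertsimas and Popescu [2]), and one usually turns to semidefinite relaxations. The relaxation with products of box constraints is exact for bounded boxes in dimension two, by Anstreicher and Burer [1]. Burer and Natarajan [4] prove exactness for submodular problems up to dimension three. Guo et al. [9] treat bivariate problems with half-space support. Ramachandra and Natarajan [13] give tight probability bounds in several cases for pairwise independent Bernoulli variables. To our knowledge, no tractable bound has been shown to be within a dimension-free factor of the tight bound on general boxes, even for diagonal covariance.

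We give such a bound. It is SOC representable, of quadratic size, and never exceeds the bound of [6]. For uncorrelated uncertainties it is at most 800 times the tight bound. For other covariance matrices this factor is multiplied by a condition number $\chi$, defined in Section 2, and we show that a nearly linear dependence on $\chi$ is unavoidable unless P = NP. The guarantees concern the bound on each violation term. They do not measure the loss from using decision rules.

The idea is that, up to a constant factor in probability, the event of violation can be described by a short list of points. At each point, at most one uncertainty, the leader, is exempt from a proportional cap that applies to the others. Such lists form an SOC representable set. We show that each list extends to a distribution with exactly the prescribed diagonal covariance, and that each solution of the semidefinite relaxation can be rounded to a list.

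Section 2 presents the model. Section 3 develops the bound and applies it to decision rules. Section 4 proves the hardness result, and Section 5 concludes.

**Notations** Random quantities carry a tilde where confusion is possible. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. For a matrix $B$, $\|B\|$ is the spectral norm and $|B|$ is the matrix of absolute values. Upper bounds with an infinite coefficient are omitted, and $1/\infty=0$. A quotient with zero denominator is zero, and its numerator is required to vanish.

## 2 A Stochastic Programming Model with Known Moments

Let $\mathcal W=[-\underline z,\bar z]\subseteq\mathbb R^N$, where endpoints may be infinite. Let $\mathbb F(\Sigma)$ be the family of distributions on $\mathcal W$ with mean zero and covariance exactly $\Sigma$. We assume that it is nonempty. After deleting constant coordinates, we have $0<\sigma_j^2:=\Sigma_{jj}\le\underline z_j\bar z_j$.

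Consider a two-stage program with fixed recourse, cost $c'x+\mathrm E(f'w(\tilde z))$ and optimal value $Z_{STOC}$, where the law of $\tilde z$ lies in $\mathbb F(\Sigma)$. A deflected linear decision rule [6] starts from a linear rule with components $r_i^0+r_i'\tilde z$. It repairs a negative value of each semi-complete recourse component $i\in I_1$ at unit price $\bar f_i\ge0$. Its expected cost is
$$c'x+f'r^0+\sum_{i\in I_1}\bar f_i\,\mathrm E(r_i^0+r_i'\tilde z)^- ,$$
where $(x,r)$ ranges over a polyhedron $\mathcal X$. For any function $B$, put
$$Z(B)=\inf_{(x,r)\in\mathcal X}\Big\{c'x+f'r^0+\sum_{i\in I_1}\bar f_i\,B(r_i^0,r_i)\Big\}. \tag{1}$$

The smallest valid choice of $B$ is the tight bound
$$V(y_0,y)=\sup_{\mathbb F(\Sigma)}\mathrm E(y_0+y'\tilde z)^- .$$
Theorem 1 of [6] states that $V\le h$, where
$$h(y_0,y)=\inf_{s,t,u,v\ge0}\tfrac12\Big(-y_0+(s+u)'\bar z+(t+v)'\underline z+\sqrt{d_0^2+d'\Sigma d}\Big), \tag{2}$$
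with $d_0=-y_0+(s-u)'\bar z+(t-v)'\underline z$ and $d=-y-s+t+u-v$. Theorem 2 of [6] states that $Z(h)\le Z_{LDR}$, the value under linear decision rules.

We measure the distance of $\Sigma$ from $D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_N^2)$ as follows. Call $z_j+\underline z_j$ and $\bar z_j-z_j$ the *slacks* of coordinate $j$, when they are finite. The expectation of any quadratic polynomial is determined by the data.

**Definition 1** *Let $\kappa\ge1$ be the smallest number such that $\Sigma\preceq\kappa D$ and $\mathrm E(\ell\ell')\le\kappa\,\mathrm E(\ell)\mathrm E(\ell')$ for all slacks $\ell,\ell'$ of different coordinates. Let $\theta$ be the supremum of the numbers $\vartheta\in[0,1]$ such that $\Sigma=\vartheta D+(1-\vartheta)\Sigma'$ for some $\Sigma'$ with $\mathbb F(\Sigma')\ne\emptyset$. The condition number is $\chi=\kappa/\theta$.*

For uncorrelated uncertainties, $\kappa=\theta=\chi=1$. In general, $\kappa$ comes from an eigenvalue computation. The number $\theta$ enters only the analysis.

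## 3 Approximation via Conic Bounds

### 3.1 Limitations of the existing bound

Since $h$ is monotone in $\Sigma$, it also bounds distributions whose covariance is smaller than $\Sigma$. Such distributions may be strongly correlated.

As an illustration, let $\tilde z_j=\tilde\xi_j-q$ for $j=1,2$, where $\tilde\xi_1,\tilde\xi_2\in[0,1]$ are uncorrelated, with mean $q\in(0,1/2)$ and variance $q(1-q)$. They are necessarily independent Bernoulli variables. Hence the violation $(\tilde\xi_1+\tilde\xi_2-1)^+$ has $V=q^2$.

Now consider the mean zero, two-point distribution that gives probability $q/2$ to $z=(1-q,1-q)$. It lies in the box, and its covariance is at most $q(1-q)I$. Therefore
$$h\ge q/2,\qquad h/V\ge1/(2q). \tag{3}$$
Every bound that uses only the mean, the support and an upper bound on the covariance suffers the same loss.

### 3.2 Semidefinite bound

For an event $A$, the map $\Lambda(g)=\mathrm E(g(\tilde z)1_A)$ is a linear functional on polynomials of degree at most two. The standard relaxation is
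$$h_{SDP}(y_0,y)=\max_\Lambda\ \Lambda(-y_0-y'z), \tag{4}$$
where both $\Lambda$ and $\mathrm E-\Lambda$ must be nonnegative on squares of affine functions, on slacks, and on products of two slacks. This is a semidefinite program in $p=\Lambda(1)$, $m=\Lambda(z)$ and $M=\Lambda(zz')$.

**Proposition 1** *The function $h_{SDP}$ is sublinear, and $V\le h_{SDP}\le h$. Both $V$ and $h_{SDP}$ satisfy $B(y_0,y)=-y_0+B(-y_0,-y)$.*

**Proof :** A maximum of linear functions is sublinear. Taking $A=\{y_0+y'\tilde z<0\}$ gives $V\le h_{SDP}$. The identity follows from $x^-=-x+(-x)^-$ for $V$, and from exchanging $\Lambda$ and $\mathrm E-\Lambda$ for $h_{SDP}$.

A feasible $\Lambda$ satisfies $mm'\preceq pM$ and $mm'\preceq(1-p)(\Sigma-M)$. Hence $mm'\preceq p(1-p)\Sigma$. Adding the nonnegative quantity
$$s'(p\bar z-m)+t'(p\underline z+m)+u'((1-p)\bar z+m)+v'((1-p)\underline z-m)$$
to the objective gives
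$$\tfrac12\big(-y_0+(s+u)'\bar z+(t+v)'\underline z+(2p-1)d_0+2m'd\big).$$
Since $(2p-1)^2+4p(1-p)=1$, the Cauchy–Schwarz inequality bounds this by the expression in (2). ∎

### 3.3 Leader–follower configurations

In this subsection we work with $n$ standardized coordinates. Their ranges are $[-a_j,b_j]$, with $a_j,b_j\in(0,\infty]$ and $a_jb_j\ge1$.

**Definition 2** *A configuration consists of nonnegative numbers $p_i,\alpha_i,F_{ij}$, for $0\le i\le n$ and $1\le j\le n$, such that*
$$p:=\sum_ip_i\le1,\qquad m_j:=\sum_iF_{ij}\le a_j,\qquad F_{ij}\le b_jp_i, \tag{5}$$
$$F_{ij}\le a_j\alpha_i\quad(i\ne j),\qquad \sum_i\alpha_i^2/p_i\le16, \tag{6}$$
$$F_{jj}^2\le2p_j,\qquad \alpha_j\le4a_j\big(1/b_j+\sqrt{2p_j}\big)\quad(j\ge1), \tag{7}$$
$$M:=\sum_iF_iF_i'/p_i\preceq20I,\qquad\text{where }F_i=(F_{i1},\dots,F_{in})'. \tag{8}$$

Row $i$ describes a point $F_i/p_i$ of mass $p_i$. Its leader is coordinate $i$, and row $0$ has no leader.

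We twice use the following consequence of the Perron–Frobenius theorem, applied to irreducible components. If $B$ is symmetric and entrywise nonnegative, then some strictly positive vector $\pi$ satisfies $B\pi\le\|B\|\pi$. The next argument is the usual one for scaled diagonal dominance (see Boman et al. [3]).

**Proposition 2** *The configurations form a compact set with an SOC representation of size $O(n^2)$.*

**Proof :** Only (8) needs attention. We claim that it holds if and only if there are $u_{ij},v_{ij}\ge0$ with
$$F_{ij}^2\le u_{ij}v_{ij},\qquad\sum_ju_{ij}\le p_i,\qquad\sum_iv_{ij}\le20 .$$
These conditions give $(F_i'x)^2\le p_i\sum_jv_{ij}x_j^2$ for all $x$, and hence (8). Conversely, take $\pi>0$ with $M\pi\le20\pi$. For each nonzero row put
$$u_{ij}=\frac{p_iF_{ij}\pi_j}{F_i'\pi},\qquad v_{ij}=\frac{F_{ij}\,(F_i'\pi)}{p_i\pi_j},$$
and use zeros in the other rows. Then $\sum_iv_{ij}=(M\pi)_j/\pi_j\le20$, and the other conditions are immediate. All variables are bounded. ∎

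#### 3.3.1 From configurations to distributions

The points of a configuration create correlations, which the rest of the distribution must cancel exactly. Put $e_j=\min\{a_j,b_j\}$. Let $\mathcal C$ be the set of symmetric matrices $C$ with zero diagonal such that
$$|C_{ij}|\le e_ie_j,\qquad \big\||C|\big\|\le1 .$$

**Proposition 3** *For each $C\in\mathcal C$ there is a mean zero distribution on the box, with variances at most one, whose off-diagonal covariances are those of $C/18$.*

**Proof :** Choose independent two-point variables $\xi_j\in[-a_j,b_j]$ with mean zero, variance one and $|\xi_j|\le\max\{1,1/e_j\}$. The values are $\pm1$ if $e_j\ge1$, are $-a_j,1/a_j$ if $a_j<1$, and are $-1/b_j,b_j$ if $b_j<1$.

Take $\pi>0$ with $|C|\pi\le\pi$. List first the indices with $e_j<1$, in nondecreasing order of $e_j/\pi_j$, and then the others. Put $B_{ij}=C_{ij}$ if $i$ precedes $j$, and $B_{ij}=0$ otherwise. We claim that
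$$|B_{ij}\xi_i|\le e_j,\qquad\sum_iB_{ij}^2\le\min\{1,e_j^2\}. \tag{9}$$
If $e_i<1$, the first bound follows from $|C_{ij}|\le e_ie_j$. If $e_i\ge1$ and $i$ precedes $j$, it follows from $|C_{ij}|\le1\le e_j$. The sum of squares is at most one because $\||C|\|\le1$. If $e_j<1$, the ordering also gives
$$\sum_iB_{ij}^2\le e_j\sum_i|B_{ij}|e_i\le\frac{e_j^2}{\pi_j}\sum_i|C_{ij}|\pi_i\le e_j^2 .$$

As in standard decoupling arguments, declare each index a source or a receiver by an independent fair coin. Condition on this partition. For a source $i$, put $\tilde z_i=\xi_i$. For a receiver $j$, put
$$\tilde z_j=\phi_j(U_j)-\mathrm E\phi_j(U_j),\qquad U_j=\sum_{i\text{ source}}B_{ij}\xi_i,\qquad\phi_j(u)=\tfrac89e_j\sin\frac u{2e_j},$$
with $\phi_j(u)=4u/9$ if $e_j=\infty$. Since $|\sin v-v|\le v^2/2$, (9) gives $|\mathrm E\phi_j(U_j)|\le e_j/9$. Thus $|\tilde z_j|\le e_j$. All means are zero. All variances are at most one, because $\phi_j$ is $4/9$-Lipschitz.

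There are three kinds of pairs.

- Two sources are uncorrelated.
- Let $i$ be a source and $j$ a receiver. Between the two values of $\xi_i$, the function $x\mapsto\mathrm E\phi_j(U_j-B_{ij}\xi_i+B_{ij}x)$ has derivative $\frac49B_{ij}$ times a number in $[3/4,1]$. This follows from $\cos v\ge1-v^2/2$ and (9). Hence the covariance is also $\frac49B_{ij}$ times a number in $[3/4,1]$.
- Let $j,l$ be receivers, and reveal the sources one at a time. The martingale difference of $\tilde z_j$ at source $i$ has $L^2$ norm at most $\frac49|B_{ij}|$. Hence $|\mathrm E\tilde z_j\tilde z_l|\le\frac{16}{81}\sum_{i\text{ source}}|B_{ij}||B_{il}|$.

Averaging over the partition, the off-diagonal covariance is $(C-C')/9$, where entrywise
$$|C'|\le\tfrac14|C|+\tfrac29|B|'|B| .$$
The matrix $|B|'|B|$ has norm at most one, and by (9) its $(j,l)$ entry is at most $e_je_l$. Since $\frac14+\frac29<\frac12$, we get $2C'\in\mathcal C$.

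Iterating gives $C^0=C,C^1,C^2,\ldots\in\mathcal C$ and distributions with off-diagonal covariances $(C^k-\frac12C^{k+1})/9$. Their mixture with weights $2^{-k-1}$ has off-diagonal covariance $C/18$. ∎

**Proposition 4** *For each configuration there is a distribution on the box with mean zero and covariance exactly $I$ such that, for all $c$ and $t$,*
$$\mathrm E(c'\tilde z-t)^+\ge(c'm-tp)/800 .$$

**Proof :** By (5) and (7), $F_{jj}\alpha_j/p_j\le12a_j$. For $j\ne l$, we separate rows $j$ and $l$ from the other rows and use (6) to obtain
$$M_{jl}\le(16+12+12)a_ja_l .$$
By (5), we also have $m_j\le e_j$, $M_{jl}\le e_jb_l$ and $M_{jl}\le b_je_l$. Hence $M_{jl}+m_jm_l\le41e_je_l$. Moreover $mm'\preceq M$, so $\|M+mm'\|\le40$. This matrix is entrywise nonnegative, and therefore the off-diagonal part $C$ of $-(M+mm')/41$ belongs to $\mathcal C$.

Let $\lambda=1/800$. Assign probability

- $\lambda p_i$ to each point $F_i/p_i$,
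- $\lambda$ to the point $-m$,
- $738\lambda$ to the distribution that Proposition 3 gives for $C$,

and put the remaining probability at the origin. This distribution lies in the box and has mean zero. Its correlations vanish because $738=41\cdot18$. Its variances are at most $(40+738)\lambda<1$. The first group of points alone contributes at least $\lambda(c'm-tp)$ to the expectation.

It remains to raise each variance to one. We use mean-preserving perturbations that are conditionally independent across coordinates.

- If both endpoints are finite, replace $\tilde z_j$, with a suitable probability, by a random endpoint with conditional mean $\tilde z_j$. This reaches any variance up to $a_jb_j\ge1$.
- If one endpoint is finite, multiply the distance from it by an independent nonnegative variable with mean one and suitable variance.
- If neither is finite, add independent mean zero noise.

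Cross moments are unchanged, and by Jensen's inequality the expectation does not decrease. ∎

#### 3.3.2 From moments to configurations

Write $\ell_j=z_j+a_j$. Call a linear functional $\Lambda$ on quadratic polynomials *admissible* if it is nonnegative on squares of affine functions and
$$\Lambda(1)\le1,\qquad\Lambda(zz')\preceq I,\qquad\Lambda(b_j-z_j)\ge0,\qquad\Lambda(\ell_j(b_j-z_j))\ge0,$$
$$\Lambda(\ell_j)\le a_j,\qquad\Lambda(\ell_j^2)\le1+a_j^2,\qquad\Lambda(\ell_i\ell_j)\le a_ia_j\quad(i\ne j).$$
Conditions involving an infinite endpoint are omitted.

The next proof uses a second moment form of Bonferroni's inequality. It also uses Hardy's inequality [10, Theorem 327], in the manner of Muckenhoupt's weighted version [11]. Hardy's inequality states that, for $\varphi\ge0$,
$$\int_0^\infty\Big(\frac1s\int_0^s\varphi\Big)^2ds\le4\int_0^\infty\varphi^2 . \tag{10}$$

**Proposition 5** *For each admissible $\Lambda$ there is a configuration with $p=\Lambda(1)$ and $m_j=\Lambda(z_j)^+$ for all $j$.*

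**Proof :** Coordinates with $\Lambda(z_j)\le0$ receive a zero row and a zero column. If no other coordinate remains, put all the mass in row $0$. Thus we may assume that $m_j:=\Lambda(z_j)>0$ for all $j$, and then $p:=\Lambda(1)>0$.

It suffices to construct column sums of at least $m_j$, ignoring their upper bound in (5). Indeed, $m_j\le a_j$, and scaling down a column preserves all the other constraints.

*Step 1: leaders and masses.* For $a_j<\infty$, define
$$\rho_j=\frac{\Lambda(\ell_j)}{a_j},\qquad\beta_j=\min\Big\{a_j+b_j,\frac{1+a_j^2}{\Lambda(\ell_j)}\Big\},\qquad q_j=\frac{a_j}{\beta_j}.$$
Admissibility gives $\Lambda(\ell_j^2)\le\beta_j\Lambda(\ell_j)$. Number these coordinates first, in nonincreasing order of $\rho_j$. Put $Q_k=q_1+\dots+q_k$ and $Q_0=0$.

The indices with $4Q_j\le\rho_j$ form an initial segment $1,\dots,L$, possibly empty. They are the leaders, and all other coordinates are followers. For a leader $i$, set
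$$p_i=q_i(\rho_i-2Q_{i-1})\in[\tfrac12q_i\rho_i,\;q_i\rho_i],\qquad\alpha_i=4q_i .$$
Let $R_k=p-p_1-\dots-p_k$ and $p_0=R_L$. Rows indexed by followers are zero.

Put $g_k=1-\sum_{i\le k}\ell_i/\beta_i$. For $0\le k\le l\le L$, expansion gives
$$\Lambda(g_kg_l)\le p-\sum_{i\le l}q_i\rho_i+2\sum_{i\le l}q_iQ_{i-1}=R_l . \tag{11}$$
In particular $p_0\ge0$. Let $j$ be a follower with $a_j<\infty$, and let $0\le k\le L$. Expanding $\Lambda((g_k-\ell_j/\beta_j)^2)\ge0$ and $\Lambda(g_kz_j)$, we obtain
$$q_j(\rho_j-2Q_k)\le R_k,\qquad\Lambda(g_kz_j)\ge m_j-a_jQ_k . \tag{12}$$

For a leader $j$, the inequality $4q_j\le\rho_j$ gives $4a_j^2\le\beta_j\Lambda(\ell_j)\le1+a_j^2$. Hence $\beta_j\Lambda(\ell_j)\le4/3$, or equivalently $a_j^2\le\frac43q_j/\rho_j$. Since $\sum_{j\le L}q_j/\rho_j\le1/4$, we have
$$\sum_{j=1}^La_j^2\le\tfrac13,\qquad\sum_{i=1}^L\alpha_i^2/p_i\le8 . \tag{13}$$
If $\beta_j=a_j+b_j$, then $q_j\le a_j/b_j$. Otherwise $p_j\ge1/(2\beta_j^2)$, and so $q_j\le a_j\sqrt{2p_j}$. This proves the second constraint of (7).

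*Step 2: columns of leaders.* For a leader $j$, put $\hat F_{jj}=\beta_jp_j$ and $\hat F_{ij}=2q_ia_j$ for $1\le i<j$. The other entries are zero. The column sums to $\Lambda(\ell_j)$. Also $\hat F_{ij}\le\beta_jp_i$, because for $1\le i<j$,
$$\hat F_{ij}/p_i\le4a_j/\rho_j\le\beta_j .$$
Thus $F_{ij}:=\min\{\hat F_{ij},b_jp_i\}\ge\hat F_{ij}-a_jp_i$. The column of $F$ therefore sums to at least $\Lambda(\ell_j)-a_jp=m_j$. It satisfies the caps in (5) and (6), and $F_{jj}^2/p_j\le\beta_j\Lambda(\ell_j)\le4/3$.

Let $\Gamma_{ij}=F_{ij}/\sqrt{p_i}$. By (13), the off-diagonal entries in the leader columns of $\Gamma$ have squared Frobenius norm at most $2/3$. So these columns form a matrix of norm at most $\sqrt{4/3}+\sqrt{2/3}<2$.

*Step 3: columns of followers.* If $a_j=\infty$, put $k_j=0$, $\tau_j=m_j/p\le b_j$ and $F_{ij}=\tau_jp_i$. If $a_j<\infty$, let
$$\tau_j=\max_{0\le k\le L:\;R_k>0}\frac{m_j-4a_jQ_k}{R_k},$$
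and let $k_j$ attain the maximum. Put
$$F_{0j}=\tau_jp_0,\qquad F_{ij}=\min\{\tau_jp_i,\;a_j\alpha_i\}\quad(1\le i\le L).$$
Multiplying the first inequality of (12) by $\beta_j\le a_j+b_j$, and using $R_k\le p$, gives $m_j-2a_jQ_k\le b_jR_k$ when $b_j<\infty$. Hence $\tau_j\le b_j$. The same inequality of (12) gives $m_j\le2a_jQ_k$ if $R_k=0$.

The numbers $\gamma_i=\alpha_i/p_i=4/(\rho_i-2Q_{i-1})$ are nondecreasing for $1\le i\le L$. Therefore
$$\sum_iF_{ij}=\min_{0\le k\le L}(4a_jQ_k+\tau_jR_k)=m_j .$$
The minimum is attained at $k_j$. Write $T_k=\{0\}\cup\{k+1,\dots,L\}$, a set of rows of total mass $R_k$. Then $F_{ij}=a_j\alpha_i$ for $1\le i\le k_j$, and $F_{ij}=\tau_jp_i$ for $i\in T_{k_j}$. Call these entries *capped* and *flat*, respectively. By (12), or trivially if $a_j=\infty$,
$$\Lambda(g_kz_j)\ge\sum_{i\in T_k}F_{ij}\qquad(0\le k\le k_j). \tag{14}$$

Let $\alpha_0$ be the maximum of $F_{0j}/a_j$ over followers with $a_j<\infty$, or zero if there are none. Suppose there are some, and put $\rho=\rho_{L+1}$. We claim that
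$$\rho-4Q_k\le8R_k/\rho\qquad(0\le k\le L).$$
For $k=L$ we may assume $\rho>4Q_L$. Since $L+1$ is not a leader, the left side is less than $4q_{L+1}$, while (12) gives $R_L\ge q_{L+1}\rho/2$. Passing from $k$ to $k-1$ raises the left side by $4q_k$ and the right side by $8p_k/\rho\ge4q_k$. This proves the claim.

The claim gives $\tau_j\le8a_j/\rho$, so $\alpha_0\le8p_0/\rho$. Also $\alpha_0\le\rho$, since $F_{0j}\le m_j\le a_j\rho$. Thus $\alpha_0^2/p_0\le8$, which together with (13) proves (6).

*Step 4: the norm of the follower columns.* Since $\Lambda(zz')\preceq I$, the Cauchy–Schwarz inequality gives, for affine $g$,
$$\sum_j\Lambda(gz_j)^2\le\Lambda(g^2). \tag{15}$$
In this step $j$ ranges over followers. Fix $x\ge0$ with $\sum_ip_ix_i^2=1$. We show that the flat part and the capped part of $\Gamma$ each have norm at most two.

For the flat part, let $\omega_j=(\tau_jR_{k_j})^2$. By (11), (14) and (15), $\sum_{j:k_j\ge k}\omega_j\le R_k$. Hence
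$$\sum_{j:\,R_{k_j}\le s}\omega_j\le s\qquad(s>0).$$
Let $\varphi$ be the nonincreasing rearrangement of $x$ with respect to the masses $p_i$, extended by zero. Put $\bar\varphi(s)=s^{-1}\int_0^s\varphi$. Since $\bar\varphi$ is nonincreasing, the last inequality and (10) give
$$\sum_j\Big(\tau_j\sum_{i\in T_{k_j}}p_ix_i\Big)^2\le\sum_j\omega_j\bar\varphi(R_{k_j})^2\le\int_0^\infty\bar\varphi^2\le4 .$$

For the capped part, put $A_k=\sum_{j:k_j\ge k}a_j^2$ and $S_k=\sum_{i=1}^kp_i\gamma_i^2$ for $1\le k\le L$. We first show that $A_kS_k\le1$. With $\gamma_0=0$, let
$$g=\sum_{l=0}^{k-1}(\gamma_{l+1}-\gamma_l)g_l,\qquad\eta_i=\sum_{l=0}^{k-1}(\gamma_{l+1}-\gamma_l)1\{i\in T_l\}.$$
Then $\eta_0=\gamma_k$, and $\eta_i=\gamma_{\min\{i,k\}}$ for $1\le i\le L$. Put $S=\sum_ip_i\eta_i^2\ge S_k$. By (11), $\Lambda(g^2)\le S$. If $k_j\ge k$, then $\tau_j\ge a_j\gamma_k$, so $F_{ij}\ge a_jp_i\eta_i$ for all $i$. By (14),
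$$\Lambda(gz_j)\ge\sum_i\eta_iF_{ij}\ge a_jS .$$
Now (15) yields $A_kS^2\le S$, and hence $A_kS_k\le1$.

With $S_0=0$, it follows that
$$\sum_{j:\,S_{k_j}\ge s}a_j^2\le\frac1s=\int_s^\infty\frac{du}{u^2}\qquad(s>0).$$
Let $\varphi$ now equal $x_i/\gamma_i$ on $(S_{i-1},S_i]$ and zero elsewhere, so that $\int\varphi^2\le1$. The function $\Phi(s)=\int_0^s\varphi$ is nondecreasing. Hence the last inequality and (10) give
$$\sum_{j:k_j\ge1}a_j^2\Big(\sum_{i=1}^{k_j}\alpha_ix_i\Big)^2=\sum_{j:k_j\ge1}a_j^2\,\Phi(S_{k_j})^2\le\int_0^\infty\frac{\Phi(s)^2}{s^2}ds\le4 .$$

The follower columns therefore have norm at most four. Together with Step 2, this gives $\|\Gamma\|^2\le4+16$, which is (8). ∎

### 3.4 Bound on the expected violation

We return to the original box. To accommodate both signs of each $y_j$, we take $n=2N$ and
$$a_j=b_{N+j}=\underline z_j/\sigma_j,\qquad b_j=a_{N+j}=\bar z_j/\sigma_j .$$
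Coordinate $j$ stands for $z_j/\sigma_j$, and coordinate $N+j$ stands for $-z_j/\sigma_j$. Define
$$G(y_0,y)=\max\Big\{-y_0p+\sum_{j=1}^N\sigma_jy_j(m_{N+j}-m_j)\ :\ \text{(5)–(8)}\Big\}.$$
We combine $G$ with its reflection and with $h$ by infimal convolution, a device used in [5, 12]:
$$h_{SOC}(y_0,y)=\inf\Big\{h(y_0^1,y^1)+\kappa G(y_0^2,y^2)+\kappa G(-y_0^3,-y^3)-y_0^3\ :\ \sum_{k=1}^3(y_0^k,y^k)=(y_0,y)\Big\}. \tag{16}$$

**Theorem 1** *Suppose $\mathbb F(\Sigma)\ne\emptyset$. The following hold for all $(y_0,y)$.*

*(a) $V\le h_{SDP}\le h_{SOC}\le h$.*

*(b) If $\chi<\infty$, then*
$$h_{SOC}(y_0,y)-y_0^-\le800\,\chi\,\big(V(y_0,y)-y_0^-\big).$$
*In particular $h_{SOC}\le800\chi V$, and $h_{SOC}\le800V$ when $\Sigma$ is diagonal.*

*(c) $h_{SOC}(y_0,y)$ is the value of an SOC minimization problem of size $O(N^2)$ in which $(y_0,y)$ enters linearly.*

**Proof :** Let $V_D$ be the tight bound for covariance $D$. We first show that
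$$h_{SDP}\le\kappa G,\qquad G\le800V_D,\qquad\theta V_D\le V . \tag{17}$$

Fix $y$. Let $J$ contain $j$ when $y_j\le0$, and $N+j$ otherwise. Let the vector $c$ have entry $\sigma_j|y_j|$ at the chosen coordinate and zero outside $J$. Then $-y'z$ is the linear function with coefficients $c$ in the standardized coordinates.

If $\Lambda$ is feasible in (4), then by Definition 1 the functional $\Lambda/\kappa$ is admissible on the coordinates in $J$. Apply Proposition 5 and extend the configuration by zeros. Its objective value is at least $\Lambda(-y_0-y'z)/\kappa$. This proves the first inequality.

Any configuration has objective value at most $c'm-y_0p$. Apply Proposition 4, retain the coordinates in $J$, and undo the standardization. The result is a member of $\mathbb F(D)$ with expected violation at least $(c'm-y_0p)/800$. This proves the second inequality.

For the third, mix a member of $\mathbb F(D)$, with weight $\vartheta$, and a member of $\mathbb F(\Sigma')$ as in Definition 1. The mixture belongs to $\mathbb F(\Sigma)$, and the violation is nonnegative.

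(a) By (17) and Proposition 1, each of the three functions combined in (16) is at least $h_{SDP}$. Since $h_{SDP}$ is sublinear, $h_{SOC}\ge h_{SDP}$. All three functions vanish at the origin, so $h_{SOC}$ is at most each of them. The inequality $V\le h_{SDP}$ is in Proposition 1.

(b) If $y_0\ge0$, then $h_{SOC}\le\kappa G\le800\chi V$. If $y_0<0$, then
$$h_{SOC}(y_0,y)+y_0\le\kappa G(-y_0,-y)\le800\chi V(-y_0,-y)=800\chi\big(V(y_0,y)+y_0\big).$$

(c) By Proposition 2, $G$ is the value of an SOC program with a nonempty compact feasible set. It therefore equals the value of the conic dual, whose right-hand side is linear in $(y_0,y)$. Substitute this dual and (2) into (16). ∎

**Remark :** The condition number is bounded on an explicit neighborhood of the diagonal matrices, uniformly in $N$. Suppose that the off-diagonal part of the correlation matrix lies in $\mathcal C/36$, with $\mathcal C$ defined for the $N$ standardized coordinates. Then $\kappa\le37/36$. Proposition 3 and the variance adjustment in Proposition 4 show that twice these correlations are attainable. Hence $\theta\ge1/2$ and $\chi<2.1$.

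### 3.5 Second order cone approximation of the recourse model

Let $Z_0$ be the value of (1) with $B(y_0,y)=y_0^-$, which charges only the violation at the mean.

**Theorem 2** *The value $Z(h_{SOC})$ is that of an SOC program of polynomial size, and*
$$Z_{STOC}\le Z(V)\le Z(h_{SOC})\le Z(h)\le Z_{LDR}.$$
*If $Z_0$ and $\chi$ are finite, then $Z(h_{SOC})-Z_0\le800\chi\,(Z(V)-Z_0)$.*

**Proof :** The representation and the chain follow from Theorem 1, the inequalities $\bar f_i\ge0$, and Theorem 2 of [6]. For the last claim, fix $(x,r)\in\mathcal X$. For $B=V$ or $B=h_{SOC}$, the objective of (1) minus $Z_0$ is a nonnegative term independent of $B$, plus
$$\sum_{i\in I_1}\bar f_i\big(B(r_i^0,r_i)-(r_i^0)^-\big).$$
Apply Theorem 1(b) to each summand and take infima. ∎

The multiperiod deflected model of [6] also has the form (1), so the same proof applies to it.

**A shared capacity example**

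Two uncorrelated demands $\tilde\xi_1,\tilde\xi_2$, as in Section 3.1, share one unit of capacity. Overflow is bought at unit price:
$$\min\{\mathrm Ew_1\ :\ w_1-w_2=\tilde\xi_1+\tilde\xi_2-1,\ \ w_1,w_2\ge0\}.$$
Here $Z_{STOC}=q^2$ and $\bar f_1=\bar f_2=1$. The value $Z(h)$ also bounds the optimal cost under the two-point distribution used for (3), so $Z(h)\ge q/2$. The linear rule with components $0$ and $1-\tilde\xi_1-\tilde\xi_2$ gives $Z(h_{SOC})\le800q^2$. Thus $Z(h)/Z(h_{SOC})\to\infty$ as $q\to0$.

## 4 Computational Complexity

The factor $\chi$ in Theorem 1 cannot be substantially reduced by any tractable method.

**Theorem 3** *Fix $\varepsilon>0$ and $K>0$. Unless P = NP, no polynomial time algorithm returns, for all rational instances with $\chi<\infty$, a number $H$ such that*
$$V\le H\le\frac{K\chi}{(\log_22\chi)^\varepsilon}\,V .$$

**Proof :** We may assume $\varepsilon\le1/2$, so that the stated factor is increasing in $\chi\ge1$. We reduce from the NP-complete problem of deciding whether a graph on $N\ge2$ vertices has a clique of size $k\ge2$.

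Let $T=2^{N^{\lceil4/\varepsilon\rceil}}$ and $q=1/(2NT)$. These numbers have polynomial length. Put $\tilde z_j=\tilde\xi_j-q$, where $\tilde\xi_j\in[0,1]$ has mean $q$ and variance $q(1-q)$, and is therefore binary. Prescribe
$$\mathrm E\tilde\xi_i\tilde\xi_j=\begin{cases}Tq^2&\text{if }ij\text{ is an edge},\\ q^2/T&\text{otherwise}\end{cases}\qquad(i\ne j).$$

Let $P'$ give mass $(T+1)q^2$ to the indicator vector of each edge. It gives enough mass to each unit vector to make every mean equal to $q$, and the remaining mass to the origin. This is possible because $N(T+1)q\le1$. The mixture of the independent distribution, with weight $1/T$, and $P'$ has the prescribed moments. Hence $\theta\ge1/T$.

The absolute off-diagonal row sums of $\Sigma$ are at most $q/2$, so $\Sigma\preceq2D$. Products of lower slacks have ratio at most $T$ in Definition 1. The other products have ratio at most two, since $q\le1/8$. Thus $\kappa\le T$ and $\chi\le T^2$.

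Take the violation $(\sum_j\tilde\xi_j-k+1)^+$. Suppose the graph has a $k$-clique. In $P'$, replace the edges of the clique by its indicator vector, with mass $(T+1)q^2$, and readjust the unit vectors and the origin. The moments are unchanged, so
$$V\ge(1-1/T)(T+1)q^2\ge Tq^2/2 .$$
If there is no $k$-clique, a violation requires $\tilde\xi_i=\tilde\xi_j=1$ for some nonadjacent pair. Then $V\le N^3q^2/T$.

The two cases differ by a factor of at least $T^2/(2N^3)$. The assumed approximation factor is at most $KT^2/N^4$, which distinguishes them when $N>2K$. ∎

## 5 Conclusions

Knowing the covariance exactly carries information that the bound of [6] does not use. For uncorrelated uncertainties on a box, an SOC program of quadratic size captures this information up to an absolute constant. For general covariance matrices the loss is $O(\chi)$, and this dependence is nearly optimal unless P = NP.

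We have not optimized the constant 800, and we report no computational experiments. The semidefinite bound is always at least as strong as the SOC bound and may be preferable when its size is acceptable. Like the model of [6], ours bounds each violation term separately. We make no claim about the joint worst case of several terms, or about the smaller family of fully independent distributions.
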